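\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{\textbf{Optimal Mechanisms for Lipschitz Privacy under Arbitrary Norms}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a vector of sensitive measurements is released, a norm specifies which changes of the data must stay hidden, while accuracy is usually judged by the mean-squared error. Koufogiannis, Han and Pappas showed that Laplace noise is the best additive noise under Lipschitz privacy for the $\ell_1$-norm, the $\ell_2$-norm and sums of $\ell_2$-norms. We treat every norm in every dimension. We prove that the optimal noise is unique and log-concave, that it is obtained from Laplace noise by offsetting the linear forms that define the norm, and that no mechanism, additive or not, has smaller worst-case error. We then prove that no offsets are needed for a class that includes the $\ell_\infty$, top-$k$, spectral, nuclear and Ky Fan norms. For these, the Laplace mechanism is exactly optimal for all symmetric convex losses at once, and this property characterizes the class. Among the $\ell_p$ and Schatten-$p$ norms, it minimizes the mean-squared error precisely when $p\in\{1,2,\infty\}$. Finally, we compute the offsets for two queries of unequal sensitivity.
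\end{abstract}

\section{Introduction}
Networked devices report vectors and matrices of measurements, and the changes that have to be concealed depend on the application. A location may move in any direction, which suggests the $\ell_2$-norm. A household may affect every reading of an aggregate load profile by a bounded amount, which suggests the $\ell_\infty$-norm. A user who adds a rank-one term to a matrix suggests the nuclear norm. In each case the recipient of the data typically cares about the mean-squared error. Privacy and accuracy are therefore measured in different geometries.

Differential privacy \cite{dmns} and its metric version \cite{cabp}, called Lipschitz privacy in \cite{khp}, make the privacy requirement precise. For any norm, both are satisfied by adding noise with density
\begin{equation}\label{eq:laplace}
l(v)\propto e^{-\epsilon\|v\|}.
\end{equation}
This is the $K$-norm mechanism of Hardt and Talwar \cite{ht}. Following \cite{khp}, we call it the Laplace mechanism of the norm. Koufogiannis, Han and Pappas \cite{khp} used linear programming duality to show that \eqref{eq:laplace} has the least mean-squared error among Lipschitz private additive noises for the norms $\|v\|_1$, $\|v\|_2$ and $\sum_i\|v_i\|_2$.

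Several other optimality results are known. In one dimension, geometric and Laplace noise are universally optimal \cite{grs,fmm}, and the staircase mechanism is the best additive noise under ordinary differential privacy \cite{gv}. Kulesza, Suresh and Wang \cite{ksw} extended the last result to all norms and dimensions, provided that the error is measured in the \emph{same} norm as the sensitivity. For Euclidean error and a general norm, the guarantees of \cite{ht} hold up to polylogarithmic factors, and it is noted there that \eqref{eq:laplace} can be poor for elongated unit balls. The $\ell_\infty$ mechanism is known to be optimal in order of magnitude \cite{su}, and Awan and Slavkovi\'c \cite{as} compared $K$-norm mechanisms with one another. To our knowledge, the exact mean-squared optimum under Lipschitz privacy has not been determined beyond the norms of \cite{khp}.

In this work, we remove the restriction on the norm and the restriction to additive noise. Theorem~\ref{thm:general} shows that every norm has a unique optimal noise, that this noise is log-concave, and that it has a specific form. Theorem~\ref{thm:ordered} identifies it as \eqref{eq:laplace} for every decreasingly weighted sum of sorted row norms or of singular values. This contains the optimality theorems of \cite{khp}. It also shows, for instance, that the least mean-squared error under the $\ell_\infty$-norm on $\R^n$ is exactly $n(n+1)(n+2)/(3\epsilon^2)$. Theorem~\ref{thm:lp} decides the optimality of \eqref{eq:laplace} for all $\ell_p$ and Schatten-$p$ norms, and Theorem~\ref{thm:two} gives a closed-form optimum that differs from \eqref{eq:laplace}.

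The proofs adapt ideas from other areas. Log-concavity is modeled on the corresponding fact for ground states of convex potentials \cite{bl}. We obtain it from Korevaar's two-point maximum principle \cite{kor} applied to a regularized equation, as is done for the $p$-Laplacian in \cite{ch}. Theorem~\ref{thm:ordered} rests on a correlation inequality of Harris type \cite{harris}. We prove it by the semigroup method of \cite{hp,hs}, with a coupling similar to the gap comparison for Dyson Brownian motion (see, e.g., \cite{mv}).

Section~\ref{sec:overview} fixes the definitions, and Section~\ref{sec:noise} reduces the problem to additive noise. Section~\ref{sec:optimal} contains the optimality results, and Section~\ref{sec:discussion} discusses what remains open. Two technical propositions are proved in the Appendix.

\section{Lipschitz Privacy Overview}\label{sec:overview}
The private data is a vector $u\in\R^N$. We fix $\epsilon>0$ and a norm $\|\cdot\|$ with dual $\|\cdot\|_*$, and write $|\cdot|$ for the Euclidean norm. A mechanism $Q$ is a Markov kernel from $\R^N$ to $\R^N$, and $Qu$ denotes its random response.

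\begin{definition}[\cite{dmns,cabp,khp}]
A mechanism $Q$ is \emph{$\epsilon$-Lipschitz private} if
\[
\prob(Qu\in S)\le e^{\epsilon\|u-u'\|}\,\prob(Qu'\in S)
\]
for all $u,u'$ and all Borel sets $S$. It is \emph{$\epsilon$-differentially private} if $\prob(Qu\in S)\le e^{\epsilon}\prob(Qu'\in S)$ whenever $\|u-u'\|\le1$.
\end{definition}

A \emph{loss} is a convex function $L:\R^N\to[0,\infty)$ that tends to infinity at infinity and grows at most polynomially. It is \emph{strongly convex} if $L-c|\cdot|^2$ is convex for some $c>0$. The error of $Q$ on the identity query is
\[
R(Q)=\sup_{u\in\R^N}\E\,L(Qu-u).
\]
The mean-squared error corresponds to $L(v)=|v|^2$. We call $Q$ \emph{optimal} if it minimizes $R$ among all $\epsilon$-Lipschitz private mechanisms.

If $V$ has density \eqref{eq:laplace}, polar coordinates show that $\epsilon\|V\|$ is Gamma distributed with shape $N$ and is independent of $V/\|V\|$. With $X$ uniform on the unit ball of the norm, they also give
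\begin{equation}\label{eq:mse}
\E|V|^2=\frac{(N+1)(N+2)}{\epsilon^2}\,\E|X|^2 .
\end{equation}

\section{Lipschitz Privacy as a Constraint on the Noise}\label{sec:noise}
Let $\cP$ be the set of probability densities $g$ on $\R^N$ such that $\ln g$ is $\epsilon$-Lipschitz for $\|\cdot\|$. Adding independent noise with density $g\in\cP$ is $\epsilon$-Lipschitz private. The least error of such a mechanism is the finite number
\begin{equation}\label{eq:problem}
\lambda=\inf_{g\in\cP}\int Lg .
\end{equation}

\begin{lemma}\label{lem:density}
Every $g\in\cP$ is bounded by $M=(\int e^{-\epsilon\|z\|}dz)^{-1}$. If all mollifications of a probability measure $\mu$ belong to $\cP$, then $\mu$ has a density in $\cP$.
\end{lemma}
\begin{proof}
The bound follows by integrating $g(v+z)\ge e^{-\epsilon\|z\|}g(v)$ over $z$. Hence $\cP$ is equi-Lipschitz. A sequence of mollifications at scales tending to zero therefore converges locally uniformly. Its limit is a density of $\mu$ and satisfies the same inequality.
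\end{proof}

An averaging argument of Hunt--Stein type shows that Problem~\eqref{eq:problem} governs all mechanisms.

\begin{proposition}\label{prop:reduction}
Every $\epsilon$-Lipschitz private mechanism satisfies $R(Q)\ge\lambda$. For the mean-squared error, the infimum of $R(Q)$ over $\epsilon$-differentially private mechanisms lies in $[e^{-\epsilon}\lambda,\lambda]$.
\end{proposition}
\begin{proof}
Assume $R(Q)<\infty$. We have $\prob(Qu\in S)\le e^{d(u-u')}\prob(Qu'\in S)$, where $d(z)=\epsilon\|z\|$ in the first case and $d(z)=\epsilon\lceil\|z\|\rceil$ in the second. Let $\mu_T$ be the law of $QU-U$ for $U$ uniform on $[-T,T]^N$. Since $\int L\,d\mu_T\le R(Q)$, these laws are tight. Any weak limit point $\mu$ as $T\to\infty$ has $\int L\,d\mu\le R(Q)$. For bounded continuous $f\ge0$,
\[
\E f(Qu-u+z)\le e^{d(z)}\,\E f\big(Q(u-z)-(u-z)\big).
\]
Average over $u\in[-T,T]^N$. Translation by $z$ changes a vanishing fraction of the cube, so $\int f(v+z)\,d\mu(v)\le e^{d(z)}\int f\,d\mu$. Thus every mollification $g$ of $\mu$ satisfies $g(v+z)\le e^{d(z)}g(v)$.

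In the first case Lemma~\ref{lem:density} finishes the proof. In the second, put $\tilde g(v)=\sup_y g(y)e^{-\epsilon\|v-y\|}$. Then $g\le\tilde g\le e^\epsilon g$ and $\tilde g/\int\tilde g\in\cP$, so $\lambda\le e^\epsilon\int|v|^2g$. Shrinking the mollifier gives $\lambda\le e^\epsilon R(Q)$. The upper bound holds because Lipschitz privacy implies differential privacy.
\end{proof}

Lemma~\ref{lem:density} also shows that every $\epsilon$-Lipschitz private additive noise has a density in $\cP$. In all remaining proofs we absorb $\epsilon$ into the norm and take $\epsilon=1$. We write
\[
J(g)=\int(L-\lambda)g .
\]
On positive multiples of members of $\cP$ we have $J\ge0$, with equality exactly at the multiples of minimizers of \eqref{eq:problem}.

\section{Optimal Private Mechanisms}\label{sec:optimal}
We first describe the optimal noise for an arbitrary norm. We then determine it for several families of norms.

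\subsection{Identity Query under an Arbitrary Norm}
A norm is a maximum of linear forms. Giving each form an offset leads to the densities
\begin{equation}\label{eq:offset}
g(v)\propto e^{-\epsilon\phi(v)},\qquad \phi(v)=\max_{\|a\|_*=1}\big\{\ip{a}{v}-h(a)\big\},
\end{equation}
where $h$ is bounded and lower semicontinuous. They all belong to $\cP$, and $h=0$ gives \eqref{eq:laplace}. For almost every $v$, the form that attains the maximum is $\nabla\phi(v)$.

\begin{theorem}\label{thm:general}
Let $\|\cdot\|$ be any norm on $\R^N$, and let $L$ be the squared error or any other strongly convex loss. Then Problem~\eqref{eq:problem} has exactly one minimizer $g$, and adding noise $V\sim g$ is an optimal mechanism. The density $g$ has the form \eqref{eq:offset}; in particular, it is log-concave. Its offsets equalize the conditional error:
\begin{equation}\label{eq:balance}
\E\big[L(V)\mid\nabla\phi(V)\big]=\lambda\quad\text{almost surely}.
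\end{equation}
\end{theorem}

The proof has two ingredients, neither of which needs strong convexity. The first is proved in the Appendix.

\begin{proposition}\label{prop:logconcave}
For every norm and every loss, Problem~\eqref{eq:problem} has a log-concave minimizer.
\end{proposition}

\begin{lemma}\label{lem:balance}
For every loss, a minimizer of the form \eqref{eq:offset} satisfies \eqref{eq:balance}.
\end{lemma}
\begin{proof}
Let $\chi$ be continuous on the dual unit sphere, and define $\phi_\tau$ by replacing $h$ with $h-\tau\chi$. Then $\phi_\tau$ is $1$-Lipschitz and $|\phi_\tau-\phi|\le|\tau|\sup|\chi|$. Fix a point $v$ where $\phi$ is differentiable, and let $a_\tau$ attain the maximum in $\phi_\tau(v)$. The only maximizer at $\tau=0$ is $a_0=\nabla\phi(v)$, so $a_\tau\to a_0$ by compactness and semicontinuity. Since
\[
\tau\chi(a_0)\le\phi_\tau(v)-\phi(v)\le\tau\chi(a_\tau),
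\]
the derivative of $\phi_\tau(v)$ at $\tau=0$ is $\chi(\nabla\phi(v))$. The function $J(e^{-\phi_\tau})$ is minimal at $\tau=0$. Dominated convergence gives $\E[(L(V)-\lambda)\chi(\nabla\phi(V))]=0$ for every $\chi$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Existence and optimality follow from Propositions~\ref{prop:logconcave} and~\ref{prop:reduction}.

\emph{A bound on second differences.} We claim that every minimizer $g$ satisfies
\begin{equation}\label{eq:semiconcave}
g(v+z)+g(v-z)\le2\cosh(\|z\|)\,g(v)\qquad\text{for all }v,z.
\end{equation}
Every log-concave $q\in\cP$ satisfies \eqref{eq:semiconcave}, because $q(v\pm z)\le q(v)e^{\mp\ip az}$ for a subgradient $a$ of $-\ln q$ at $v$, and $\|a\|_*\le1$. Fix $z$ and a smooth compactly supported $\chi\ge0$, and put
\[
\xi(v)=2\cosh(\|z\|)\chi(v)-\chi(v-z)-\chi(v+z).
\]
For small $\tau>0$, the function $L+\tau\xi+1$ is again a loss, by strong convexity. Let $q$ be a log-concave minimizer for it. The inequalities $\int(L+\tau\xi)q\le\int(L+\tau\xi)g$ and $\int Lg\le\int Lq$ give $\int\xi g\ge\int\xi q\ge0$. As $\chi$ is arbitrary and $g$ is continuous, \eqref{eq:semiconcave} follows.

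\emph{Uniqueness.} Let $g_1,g_2$ be minimizers, let both be differentiable at $v$, and put $c=g_1(v)/g_2(v)$. The functions $g_+=\max(g_1,cg_2)$ and $g_-=\min(g_1,cg_2)$ have $1$-Lipschitz logarithms, and
\[
J(g_+)+J(g_-)=J(g_1)+cJ(g_2)=0.
\]
Hence $J(g_+)=0$, and $g_+$ satisfies \eqref{eq:semiconcave}. As $t\downarrow0$,
\[
g_+(v+tz)+g_+(v-tz)-2g_+(v)=t\,\big|\ip{\nabla g_1(v)-c\nabla g_2(v)}{z}\big|+o(t),
\]
whereas \eqref{eq:semiconcave} bounds the left side above by $O(t^2)$. Thus $\nabla\ln g_1=\nabla\ln g_2$ almost everywhere, and $g_1=g_2$.

\emph{Form of the minimizer.} Write the minimizer as $e^{-\phi}$. By Proposition~\ref{prop:logconcave}, $\phi$ is convex. Suppose $\|\nabla\phi(v)\|_*<1$ at a point of differentiability. Upper semicontinuity of the subdifferential keeps $\|\nabla\phi\|_*$ bounded away from $1$ near $v$. For smooth $\chi$ supported near $v$ and small $|\tau|$, the function $\phi+\tau\chi$ is then $1$-Lipschitz. Differentiating $J(e^{-\phi-\tau\chi})$ at $\tau=0$ shows that $L=\lambda$ near $v$, contrary to strong convexity. So $\|\nabla\phi\|_*=1$ wherever the gradient exists.

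Let $h(a)=\sup_v\{\ip av-\phi(v)\}$. The formula for $\phi$ in \eqref{eq:offset} now holds at all points of differentiability, and hence everywhere, since both sides are Lipschitz. To bound $h$, consider the nonempty compact set $B=\{L\le\lambda\}$ and put $\tilde\phi(v)=\min_{y\in B}\{\phi(y)+\|v-y\|\}$. This function is $1$-Lipschitz, equals $\phi$ on $B$, and is at least $\phi$ elsewhere. So $J(e^{-\tilde\phi})\le J(e^{-\phi})$, and $\tilde\phi=\phi$ by uniqueness. Therefore $\phi-\|\cdot\|$ is bounded, and so is $h$ on the dual unit ball. Lemma~\ref{lem:balance} gives \eqref{eq:balance}.
\end{proof}

\subsection{Multiple Users and Matrix Data under Ordered Norms}
Now let the data be an $n\times m$ matrix, so $N=nm$. Vectors are the case $m=1$. Put
\[
\cC=\{x\in\R^n:x_1\ge\dots\ge x_n\ge0\},\qquad \omega_j=e_1+\dots+e_j .
\]
We treat two settings together. Each has a map $\sigma:\R^{n\times m}\to\cC$, a compact group $G$ of orthogonal transformations, and a linear isometry $D:\R^n\to\R^{n\times m}$.
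\begin{itemize}
\item \emph{Rows.} Row $v_i$ belongs to user $i$, and $\sigma(v)$ lists the numbers $|v_i|$ in decreasing order. The group $G$ permutes the rows and applies a separate orthogonal map to each. The matrix $Dx$ has first column $x$ and is zero elsewhere. Set $\beta=0$ and $\gamma=m-1$.
\item \emph{Singular values.} Here $n\le m$, and $\sigma(v)$ lists the singular values. The group is $O(n)\times O(m)$, and $Dx$ is the diagonal matrix with entries $x$. Set $\beta=1$ and $\gamma=m-n$.
\end{itemize}
We use three classical facts. First, $\sigma$ is $G$-invariant and $v$ lies in the orbit of $D\sigma(v)$. Second, $\ip av\le\ip{\sigma(a)}{\sigma(v)}$, by the rearrangement inequality or von Neumann's trace inequality. Third, by polar coordinates or the Jacobian of the singular value decomposition, $\sigma$ maps Lebesgue measure to a multiple of
\begin{equation}\label{eq:jacobian}
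\prod_i x_i^{\gamma}\prod_{i<j}(x_i^2-x_j^2)^{\beta}\,dx\quad\text{on }\cC .
\end{equation}

For $w\in\cC\setminus\{0\}$, define the \emph{ordered norm}
\[
\|v\|_w=\sum_{i=1}^n w_i\sigma_i(v)=\max_{k\in G}\ip{kDw}{v}.
\]
In the row setting, $w=\omega_n$ gives the norms of \cite{khp}. For $m=1$, the weight $\omega_1$ gives the $\ell_\infty$-norm and $\omega_k$ gives the top-$k$ norm. For singular values, the weights $\omega_1$, $\omega_k$ and $\omega_n$ give the spectral, Ky Fan and nuclear norms.

Call a Borel function $\Lambda:\cC\to[0,\infty)$ \emph{monotone} if $\Lambda(x)\le\Lambda(y)$ whenever $\ip{\omega_j}{x}\le\ip{\omega_j}{y}$ for all $j$. This is monotonicity for weak majorization. If $L$ is a $G$-invariant loss, then $L(v)=\Lambda(\sigma(v))$ with $\Lambda(x)=L(Dx)$. This $\Lambda$ is convex and invariant under permutations and sign changes, and is therefore monotone \cite[Ch.~3]{moa}. So is the indicator of $\{\Lambda>t\}$.

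\begin{theorem}\label{thm:ordered}
The following hold in both settings.
\begin{enumerate}
\item[(a)] For an ordered norm, every $g\in\cP$ and every monotone $\Lambda$ satisfy
\[
\underset{V\sim g}{\E}\Lambda(\sigma(V))\ge\underset{V\sim l}{\E}\Lambda(\sigma(V)).
\]
Hence the Laplace mechanism is optimal for every $G$-invariant loss, and $l$ is the only density in $\cP$ with the least mean-squared error.
\item[(b)] If the Laplace mechanism of a $G$-invariant norm is optimal for every $G$-invariant loss, then the norm is an ordered norm.
\end{enumerate}
\end{theorem}

Part (a) uses the following inequality, which is proved in the Appendix. For $\beta=\gamma=0$ it follows from Harris's inequality, since the gaps $x_i-x_{i+1}$ are then independent. In general the gaps are dependent, and the proof uses the fact that the two functions are monotone for dual orders.

\begin{proposition}\label{prop:correlation}
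Let $\beta,\gamma\ge0$ and $w\in\cC\setminus\{0\}$. Let $\nu$ be the probability measure proportional to $e^{-\ip wx}$ times \eqref{eq:jacobian}. Suppose that $f>0$ has a Lipschitz logarithm on $\cC$, that $\int f\,d\nu=1$, and that $f(x+c)\ge f(x)$ for all $x,c\in\cC$. Then $\int f\Lambda\,d\nu\ge\int\Lambda\,d\nu$ for every monotone $\Lambda$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:ordered}]
(a) Averaging $g$ over $G$ keeps it in $\cP$ and does not change the law of $\sigma(V)$. So we may assume that $g$ is invariant. Under $l$ the law of $\sigma(V)$ is $\nu$. Under $g$ it is $f\nu$, where $f(x)=g(Dx)/l(Dx)$. The logarithm of $f$ is Lipschitz. For $x,c\in\cC$, privacy gives
\[
g(Dx+Dc)\ge e^{-\ip wc}g(Dx),\qquad\text{while}\qquad l(Dx+Dc)=e^{-\ip wc}\,l(Dx).
\]
Thus $f(x+c)\ge f(x)$, and Proposition~\ref{prop:correlation} applies. The remaining claims follow from Proposition~\ref{prop:reduction} and Theorem~\ref{thm:general}.

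(b) Let $V\sim l$, and let $A$ be the gradient of the norm at $V$. Apply Lemma~\ref{lem:balance} with $h=0$ to each of the losses $\ip{\omega_j}{\sigma(v)}$. This gives $\E[\sigma(V)\mid A]=\E\,\sigma(V)$. Put $w=\E\,\sigma(A)\in\cC$. By invariance of the norm and its dual,
\[
\ip{\sigma(A)}{\sigma(v)}=\ip{D\sigma(A)}{D\sigma(v)}\le\|A\|_*\|v\|=\|v\|,
\]
so $\ip w{\sigma(v)}\le\|v\|$ for all $v$. On the other hand,
\[
\E\|V\|=\E\ip AV\le\E\ip{\sigma(A)}{\sigma(V)}=\E\ip w{\sigma(V)}.
\]
Since $l>0$ and both functions are continuous, $\|v\|=\ip w{\sigma(v)}$ everywhere.
\end{proof}

\begin{corollary}
The least mean-squared error of an $\epsilon$-Lipschitz private mechanism on $\R^{n\times m}$ is
\[
\frac{N(N+1)(N+2)}{(m+2)\,\epsilon^2}\ \text{ for the norm }\max_i|v_i|,\qquad
\frac{N(N+1)(N+2)}{(n+m+1)\,\epsilon^2}\ \text{ for the spectral norm}.
\]
For an ordered norm on $\R^n$, with $W_k=w_1+\dots+w_k$, it is
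\[
\frac1{\epsilon^2}\bigg(\sum_{j,k=1}^n\frac{\min(j,k)}{W_jW_k}+\sum_{k=1}^n\frac{k}{W_k^2}\bigg).
\]
\end{corollary}
\begin{proof}
We use \eqref{eq:mse} for the first two norms. For the first, the rows of $X$ are uniform on the Euclidean ball, so $\E|X|^2=N/(m+2)$. For the second, $X$ is distributed as an $n\times m$ corner of a Haar orthogonal matrix of order $n+m+1$ \cite[Ch.~7]{eaton}, so $\E|X|^2=N/(n+m+1)$. In the last case, put $\sigma_{n+1}=0$. The gaps $t_k=\sigma_k(V)-\sigma_{k+1}(V)$ are independent exponentials with rates $\epsilon W_k$, and $|V|^2=\sum_{j,k}\min(j,k)\,t_jt_k$.
\end{proof}

\subsection{Identity Query under $\ell_p$ and Schatten Norms}
Condition \eqref{eq:balance} also tells us when offsets are necessary. They can be necessary even for highly symmetric norms.

\begin{theorem}\label{thm:lp}
Consider the mean-squared error. The Laplace mechanism of a strictly convex norm is optimal if and only if the norm is a multiple of $|\cdot|$. For $n\ge2$ and $1\le p\le\infty$, in both settings, the Laplace mechanism of the norm $\|\sigma(v)\|_p$ is optimal if and only if $p\in\{1,2,\infty\}$.
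\end{theorem}
\begin{proof}
The Euclidean norm is an ordered norm for a single row of length $N$. The norms with $p=1$ and $p=\infty$ are also ordered norms. So Theorem~\ref{thm:ordered} gives the positive statements.

Now let the norm be strictly convex and let $V\sim l$ be optimal. Put $\Theta=V/\|V\|$, and let $A$ be the gradient of the norm at $V$. By homogeneity, $A$ is a function of $\Theta$. Conversely, $\Theta$ is the unique maximizer of $\ip A\cdot$ on the unit ball. Hence \eqref{eq:balance} reads
\[
\lambda=\E\big[|V|^2\mid\Theta\big]=N(N+1)|\Theta|^2\quad\text{almost surely},
\]
and the unit sphere of the norm is a Euclidean sphere. For $1<p<\infty$ and $p\ne2$, the norm $\|\sigma(v)\|_p$ is strictly convex and is not a multiple of $|\cdot|$.
\end{proof}

\subsection{Two Queries with Unequal Sensitivities}
In the following case Theorem~\ref{thm:general} yields the offsets in closed form.

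\begin{theorem}\label{thm:two}
Let $\|v\|=\max\{|v_1|/\Delta_1,|v_2|/\Delta_2\}$ on $\R^2$, where $\Delta_1\ge\Delta_2>0$, and put $\kappa=(2+6\Delta_1^2/\Delta_2^2)^{1/3}$. For the mean-squared error, the optimal noise and its error are
\[
g(v)\propto\exp\Big(-\max\Big\{\frac{\epsilon|v_1|}{\Delta_1},\ \frac{\epsilon|v_2|}{\Delta_2}-(\kappa-2)\Big\}\Big),\qquad
\lambda=\frac{2\Delta_1^2+(2+\kappa^2)\Delta_2^2}{\epsilon^2}.
\]
\end{theorem}
\begin{proof}
Put $r=|v_1|/\Delta_1$ and $s=|v_2|/\Delta_2$. By uniqueness, the optimal $\phi$ depends only on $(r,s)$. By convexity it is nondecreasing in each variable, and by \eqref{eq:offset} we have $\phi_r+\phi_s=1$ almost everywhere. Hence $\phi=s+\psi(r-s)$, where $\psi$ is nondecreasing and $1$-Lipschitz. Integrating along the rays $r-s=d$ gives
\[
J(e^{-\phi})=4\Delta_1\Delta_2\int_\R e^{-\psi(d)-d_-}\big(K(d)-\lambda\big)\,\mathrm{d}d,\qquad
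K(d)=\E\big[\Delta_1^2(T+d_+)^2+\Delta_2^2(T+d_-)^2\big].
\]
Here $T$ is a standard exponential and $d_\pm=\max(\pm d,0)$. The function $K$ is convex and tends to infinity, so $\{K\le\lambda\}$ is an interval $[d_1,d_2]$. There is a function $\tilde\psi(d)=\psi(d_1)+(d+b)_+$ that agrees with $\psi$ at $d_1$ and $d_2$. It is at most $\psi$ on the interval and at least $\psi$ outside it, so it does not increase $J$. By uniqueness, $\phi=\max(r,s-b)$ up to a constant.

Suppose $b\ge0$ and put $y=2+b$. Then $e^{-\max(r,s-b)}=\int_0^\infty e^{-t}\mathbf 1\{r\le t,\ s\le t+b\}\,dt$, so the error is
\[
\frac{\int_0^\infty t(t+b)\big(\Delta_1^2t^2+\Delta_2^2(t+b)^2\big)e^{-t}dt}{3\int_0^\infty t(t+b)e^{-t}dt}
=2(\Delta_1^2+\Delta_2^2)+\frac{\Delta_2^2y^2}{3}+\frac{12\Delta_1^2+4\Delta_2^2}{3y}.
\]
This is minimal at $y=\kappa\ge2$, with the stated value. For $b\le0$ the same formula holds with $y=2-b$ and with $\Delta_1,\Delta_2$ exchanged. It is then increasing for $y\ge2$, so $b<0$ is not optimal.
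\end{proof}

The Laplace mechanism of this norm has error $4(\Delta_1^2+\Delta_2^2)/\epsilon^2$. The offset therefore gains a factor that tends to $2$ as $\Delta_2/\Delta_1\to0$.

\section{Discussion}\label{sec:discussion}
We have shown that, for every norm, the least mean-squared error under Lipschitz privacy is attained by a unique additive noise of the form \eqref{eq:offset}. The Laplace mechanism is the case of constant offsets. It is optimal for all ordered norms and is not optimal for any strictly convex norm other than multiples of the Euclidean one. By Proposition~\ref{prop:reduction}, each value computed here is also the sharp asymptotic error under ordinary differential privacy as $\epsilon\to0$, uniformly in the dimension. We do not determine the exact optimum under ordinary differential privacy at fixed $\epsilon$. We also have no closed form for the offsets of a general norm, including $\ell_p$ with $p\notin\{1,2,\infty\}$. Computing them efficiently is a natural next problem.

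\begin{thebibliography}{99}\small
\bibitem{dmns} C. Dwork, F. McSherry, K. Nissim and A. Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.
\bibitem{cabp} K. Chatzikokolakis, M. Andr\'es, N. Bordenabe and C. Palamidessi. Broadening the scope of differential privacy using metrics. \emph{PETS}, 2013.
\bibitem{khp} F. Koufogiannis, S. Han and G. J. Pappas. Optimality of the Laplace mechanism in differential privacy. arXiv:1504.00065, 2015.
\bibitem{ht} M. Hardt and K. Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.
\bibitem{grs} A. Ghosh, T. Roughgarden and M. Sundararajan. Universally utility-maximizing privacy mechanisms. \emph{SIAM J. Comput.} 41, 2012.
\bibitem{fmm} N. Fernandes, A. McIver and C. Morgan. The Laplace mechanism has optimal utility for differential privacy over continuous queries. \emph{LICS}, 2021.
\bibitem{gv} Q. Geng and P. Viswanath. The optimal noise-adding mechanism in differential privacy. \emph{IEEE Trans. Inform. Theory} 62, 2016.
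\bibitem{ksw} A. Kulesza, A. T. Suresh and Y. Wang. General staircase mechanisms for optimal differential privacy. \emph{AISTATS}, 2025.
\bibitem{su} T. Steinke and J. Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality} 7(2), 2016.
\bibitem{as} J. Awan and A. Slavkovi\'c. Structure and sensitivity in differential privacy: comparing $K$-norm mechanisms. \emph{J. Amer. Statist. Assoc.} 116, 2021.
\bibitem{bl} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. \emph{J. Funct. Anal.} 22, 1976.
\bibitem{kor} N. Korevaar. Convex solutions to nonlinear elliptic and parabolic boundary value problems. \emph{Indiana Univ. Math. J.} 32, 1983.
\bibitem{ch} R. Chen and D. Hauer. Fundamental gaps for the Dirichlet $p$-Laplacian on convex domains. arXiv:2608.13443, 2026.
\bibitem{harris} T. E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
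\bibitem{hp} I. Herbst and L. Pitt. Diffusion equation techniques in stochastic monotonicity and positive correlations. \emph{Probab. Theory Related Fields} 87, 1991.
\bibitem{hs} B. Helffer and J. Sj\"ostrand. On the correlation for Kac-like models in the convex case. \emph{J. Stat. Phys.} 74, 1994.
\bibitem{mv} O. Mangoubi and N. K. Vishnoi. Private low-rank approximation for covariance matrices, Dyson Brownian motion, and eigenvalue-gap bounds for Gaussian perturbations. arXiv:2502.07657, 2025.
\bibitem{moa} A. W. Marshall, I. Olkin and B. C. Arnold. \emph{Inequalities: Theory of Majorization and Its Applications}. Springer, 2011.
\bibitem{eaton} M. L. Eaton. \emph{Group Invariance Applications in Statistics}. IMS, 1989.
\bibitem{krylov} N. V. Krylov. \emph{Lectures on Elliptic and Parabolic Equations in H\"older Spaces}. AMS, 1996.
\bibitem{gt} D. Gilbarg and N. S. Trudinger. \emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.
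\bibitem{bgl} D. Bakry, I. Gentil and M. Ledoux. \emph{Analysis and Geometry of Markov Diffusion Operators}. Springer, 2014.
\end{thebibliography}

\appendix
\section{Extended Proofs}

\subsection{Proof of Proposition~\ref{prop:logconcave}}
We replace the privacy constraint by a smooth penalty, show that the penalized problem has a log-concave solution, and pass to the limit.

Write $C^{k,\theta}_b$ for the H\"older spaces of bounded functions on $\R^N$, where $0<\theta<1$. We use two results of linear elliptic theory. In both, $A$ is a bounded, uniformly positive definite matrix field.
\begin{itemize}
\item[(E1)] Let $\mathcal L=\delta-\tr(A\nabla^2)+\ip b\nabla$, with $\delta>0$ and $A,b\in C_b^{0,\theta}$. Then $\delta\sup|f|\le\sup|\mathcal Lf|$ for every bounded $C^2$ function $f$. Moreover, $\mathcal L:C_b^{2,\theta}\to C_b^{0,\theta}$ is invertible. The norm of its inverse is bounded in terms of $N$, $\theta$, $\delta$, the ellipticity constant and the norms of $A$ and $b$ \cite[\S2.9, \S4.3]{krylov}.
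\item[(E2)] If $f$ and the vector field $Y$ are bounded and $\dv(A\nabla f)=\dv Y$ weakly on $\R^N$, then $f\in C_b^{0,\theta}$ for some $\theta>0$. The exponent and the norm are controlled by $N$, the bounds on $A$, $\sup|f|$ and $\sup|Y|$ \cite[Theorem~8.24]{gt}.
\end{itemize}

Fix $\delta>0$ and a smooth function $F$ on $\R^N$ whose Hessian $A=\nabla^2F$ is positive definite. Put $H(a)=\ip a{\nabla F(a)}-F(a)$. Let $W$ be smooth and convex, with bounded derivatives of every positive order, and with $W\to\infty$ at infinity. Consider the equation
\begin{equation}\label{eq:pde}
\delta\phi-\dv\big(\nabla F(\nabla\phi)\big)+H(\nabla\phi)=tW,\qquad0\le t\le1.
\end{equation}

\emph{Step 1: existence.} We show that \eqref{eq:pde} has a solution $\phi=tW/\delta+\zeta$ with $\zeta\in C_b^{2,1/2}$. In terms of $\zeta$, the equation is
\begin{equation}\label{eq:zeta}
\delta\zeta-\tr\big(A(\nabla\phi)\nabla^2\zeta\big)=\frac t\delta\tr\big(A(\nabla\phi)\nabla^2W\big)-H(\nabla\phi).
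\end{equation}
At $t=0$ a constant solves it. The difference of the two sides is a $C^1$ map of $(t,\zeta)$ into $C_b^{0,1/2}$. Its derivative in $\zeta$ is an operator $\mathcal L$ as in (E1). By the implicit function theorem, the set of solvable $t$ is open in $[0,1]$.

For closedness we bound the solutions independently of $t$. They are smooth by interior regularity. For a unit vector $e$, differentiating \eqref{eq:pde} gives $\mathcal L\,\partial_e\phi=t\,\partial_eW$. So $|\nabla\phi|\le\sup|\nabla W|/\delta$ by (E1). Hence $A(\nabla\phi)$ is uniformly elliptic and the right side of \eqref{eq:zeta} is bounded, uniformly in $t$. Another use of (E1) bounds $\sup|\zeta|$. Next,
\[
\dv\big(A(\nabla\phi)\nabla\partial_e\phi\big)=\partial_e\big(\delta\zeta+H(\nabla\phi)\big),
\]
so (E2) bounds $\nabla\phi$ in $C_b^{0,\theta}$ for some $\theta\in(0,1/2]$. Applying (E1) to \eqref{eq:zeta} bounds $\zeta$ in $C_b^{2,\theta}$. Then $\nabla\phi$ is uniformly Lipschitz, and a second application bounds $\zeta$ in $C_b^{2,1/2}$. Closedness follows from the Arzel\`a--Ascoli theorem. From now on, $t=1$.

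\emph{Step 2: convexity.} Put $\Gamma(x,y)=2\phi(z)-\phi(x)-\phi(y)$, where $z=(x+y)/2$. Since $W$ is convex, $\Gamma\le4\sup|\zeta|$. For $0<\tau<1$, let $(x,y)$ maximize $\Gamma-\tau(|x|^2+|y|^2)$. Comparison with $(0,0)$ gives $\tau(|x|^2+|y|^2)\le4\sup|\zeta|$. The first-order conditions therefore give
\[
\nabla\phi(z)-\nabla\phi(x)=2\tau x=O(\sqrt\tau),\qquad\nabla\phi(z)-\nabla\phi(y)=2\tau y=O(\sqrt\tau).
\]
The second-order condition in the directions $(e,e)$ gives
\[
B:=2\nabla^2\phi(z)-\nabla^2\phi(x)-\nabla^2\phi(y)\preceq4\tau I.
\]
Evaluate \eqref{eq:pde} at $x$, $y$ and $z$. As $\nabla\phi$ and $\nabla^2\phi$ are bounded,
\[
\delta\,\Gamma(x,y)=\tr\big(A(\nabla\phi(z))B\big)+2W(z)-W(x)-W(y)+O(\sqrt\tau)\le O(\sqrt\tau).
\]
Letting $\tau\to0$ shows that $\Gamma\le0$ everywhere. So $\phi$ is convex.

\emph{Step 3: comparison with private noise.} Since $W$ grows linearly, $Z=\int e^{-\phi}$ is finite. The log-concave density $q=e^{-\phi}/Z$ has all moments. Let $g=e^{-\psi}\in\cP$ have a finite first moment. The field $\eta=\nabla F(\nabla\phi)$ is bounded and Lipschitz, so $\int g\dv\eta=\int g\ip\eta{\nabla\psi}$. Convexity of $F$ gives $\ip\eta{\nabla\psi}-H(\nabla\phi)\le F(\nabla\psi)$. Integrating \eqref{eq:pde} against $g$, and in the same way against $q$, we obtain
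\[
\delta\int g\phi\le\int g\,\big(F(\nabla\psi)+W\big),\qquad\delta\int q\phi=\int q\,\big(F(\nabla\phi)+W\big).
\]
Let $S$ denote differential entropy. Nonnegativity of relative entropy gives $\int g\phi\ge S(g)-\ln Z$, whereas $\int q\phi=S(q)-\ln Z$. It also gives $S(q)\le\int|v|q+\ln\int e^{-|v|}dv$. Lemma~\ref{lem:density} gives $S(g)\ge-\ln M$. Together these yield
\begin{equation}\label{eq:compare}
\int q\,\big(F(\nabla\phi)+W-\delta|v|\big)\le\int gW+\max_{\|a\|_*\le1}F(a)+C\delta,
\end{equation}
where $C$ depends only on $N$ and the norm.

\emph{Step 4: the limit.} Let $\rho_k$ be an even smooth mollifier supported in the Euclidean ball of radius $k^{-2}$. Take $\delta=1/k$ and
\[
F_k=\rho_k*k\big(\|\cdot\|_*-1\big)_++\frac{|\cdot|^2}{k},\qquad W_k=\rho_k*\inf_y\big\{L(y)+k|\cdot-\,y|\big\}.
\]
These satisfy the assumptions above. By Jensen's inequality $F_k\ge k(\|\cdot\|_*-1)_+$, and $F_k=O(1/k)$ on the dual unit ball. Also $0\le W_k\le L+1/k$, and $W_k\to L$ pointwise. Choose $c\in(0,1]$ and $C'$ with $L\ge c|v|-C'$. Then $W_k\ge c|v|-C'$ for all $k$.

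Let $q_k\propto e^{-\phi_k}$ be the resulting densities, and put $r_k=q_k(\|\nabla\phi_k\|_*-1)_+$. Any $g\in\cP$ with $\int Lg<\infty$ has a finite first moment. Taking the infimum over such $g$ in \eqref{eq:compare} gives
\begin{equation}\label{eq:limit}
k\int r_k+\int q_k\Big(W_k-\frac{|v|}k\Big)\le\lambda+O(1/k).
\end{equation}
So the first moments of the $q_k$ are bounded, and $\int r_k\to0$. Moreover, $|\partial_zq_k|\le\|z\|(q_k+r_k)$ for every $z$. The sequence is thus tight and bounded in $W^{1,1}(\R^N)$. By Rellich's theorem, a subsequence converges in $L^1$ and almost everywhere to a probability density $q$.

For every mollifier $\rho$, passing to the limit gives $|\partial_z(q*\rho)|\le\|z\|\,(q*\rho)$. Gr\"onwall's inequality shows that $q*\rho\in\cP$, so we may take $q\in\cP$ by Lemma~\ref{lem:density}. The inequality $q((x+y)/2)^2\ge q(x)q(y)$ holds for almost all $(x,y)$, and hence for all by continuity. Finally, Fatou's lemma and \eqref{eq:limit} give $\int Lq\le\lambda$. \qed

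\subsection{Proof of Proposition~\ref{prop:correlation}}
By truncation and monotone convergence, it suffices to prove $\operatorname{Cov}_\nu(f,\Lambda)\ge0$ when $\Lambda$ is bounded and monotone, and $f$ is bounded, Lipschitz and nondecreasing in each direction $\omega_j$.

Put $\alpha_i=e_i-e_{i+1}$ for $i<n$ and $\alpha_n=e_n$. The bases $(\alpha_i)$ and $(\omega_j)$ are dual, and $\ip{\alpha_i}{\alpha_j}\le0$ for $i\ne j$. The interior $\cC^\circ$ is the set where all $t_i=\ip{\alpha_i}x$ are positive. Let $\Phi$ consist of the vectors $e_i$, with weight $m_\alpha=\gamma$, and the vectors $e_i\pm e_j$ for $i<j$, with weight $m_\alpha=\beta$. Every $\alpha\in\Phi$ is a nonnegative integer combination of the $\alpha_i$. For $\delta>0$, define on $\cC^\circ$
\[
U(x)=\ip wx-\sum_{\alpha\in\Phi}m_\alpha\ln\ip\alpha x+\delta\sum_{i=1}^n\frac1{t_i},
\]
and let $\nu_\delta\propto e^{-U}dx$ be the corresponding probability measure. As $\delta\to0$, it converges to $\nu$ in total variation. So it suffices to treat $\nu_\delta$.

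\emph{Step 1: signs in the Hessian.} We claim that
\begin{equation}\label{eq:sign}
\ip{\omega_j}{\nabla^2U(x)\,\alpha_i}
=\sum_{\alpha\in\Phi}m_\alpha\frac{\ip\alpha{\omega_j}\ip\alpha{\alpha_i}}{\ip\alpha x^2}+\frac{2\delta\ip{\alpha_j}{\alpha_i}}{t_j^3}\le0\qquad(i\ne j).
\end{equation}
The last term is nonpositive. In the sum, the term $\alpha=\alpha_i$ vanishes, as do the terms with $\ip\alpha{\alpha_i}=0$. The reflection in $\alpha_i^\perp$ exchanges coordinates $i$ and $i+1$ if $i<n$, and changes the sign of the last coordinate if $i=n$. It permutes $\Phi\setminus\{\alpha_i\}$ and preserves the weights. It pairs each remaining $\alpha$ such that $\ip\alpha{\alpha_i}>0$ with a vector $\alpha'=\alpha-c\alpha_i$, where $c>0$. For such a pair,
\[
\ip{\alpha'}{\alpha_i}=-\ip\alpha{\alpha_i},\qquad\ip{\alpha'}{\omega_j}=\ip\alpha{\omega_j}\ge0,\qquad0<\ip{\alpha'}x<\ip\alpha x.
\]
So each pair contributes a nonpositive amount, which proves \eqref{eq:sign}.

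\emph{Step 2: the diffusion.} Since $\ip wx\ge w_1x_1$ and $\ip\alpha x\le2x_1$, the function $U$ is bounded below and tends to infinity at the boundary of $\cC$ and at infinity. Put $t=\min_it_i$ and $\omega=\sum_j\omega_j$. Then
\[
\ip{\nabla U}\omega\le\ip w\omega-\delta t^{-2},\qquad\Delta U\le C(t^{-2}+t^{-3}).
\]
Hence $\Delta U-|\nabla U|^2$ is bounded above. By It\^o's formula, $U$ is a Lyapunov function for
\[
dX_s=-\nabla U(X_s)\,ds+\sqrt2\,dB_s,
\]
and the strong solution $X^x$ started at any $x\in\cC^\circ$ stays in $\cC^\circ$ for all time.

We use the standard description of its semigroup $P_s\Lambda(x)=\E\Lambda(X_s^x)$ \cite[Chs.~1, 3]{bgl}. It is self-adjoint on $L^2(\nu_\delta)$, and its Dirichlet form is the closure of $\int|\nabla f|^2d\nu_\delta$ on $C_c^\infty(\cC^\circ)$. Since $\int|\nabla U|^2d\nu_\delta<\infty$, smooth cutoffs of the form $\chi(U/k)$ show that bounded Lipschitz functions lie in the form domain. Only constants have zero energy. The spectral theorem therefore gives $P_s\Lambda\to\Lambda$ as $s\to0$ and $P_s\Lambda\to\int\Lambda\,d\nu_\delta$ as $s\to\infty$, both in $L^2$. For $s>0$, it also shows that $P_s\Lambda$ is in the form domain and that
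\begin{equation}\label{eq:derivative}
-\frac d{ds}\int f\,P_s\Lambda\,d\nu_\delta=\int\ip{\nabla f}{\nabla P_s\Lambda}\,d\nu_\delta=\sum_{i=1}^n\int\partial_{\omega_i}f\;\partial_{\alpha_i}P_s\Lambda\,d\nu_\delta .
\end{equation}
The last equality uses the duality of the two bases.

\emph{Step 3: the semigroup preserves monotonicity.} Let $x,y\in\cC^\circ$ satisfy $\ip{\omega_j}{y-x}\ge0$ for all $j$. Drive $X^x$ and $X^y$ by the same Brownian motion. Their difference $Y=X^y-X^x$ solves $Y'=-H_sY$, where $H_s$ is the average of $\nabla^2U$ over the segment from $X^x_s$ to $X^y_s$. The coordinates $Y_j=\ip{\omega_j}Y$ satisfy
\[
Y_j'=-\sum_i\ip{\omega_j}{H_s\alpha_i}\,Y_i .
\]
The coefficients of this linear system are continuous in $s$, and the off-diagonal ones are nonnegative by \eqref{eq:sign}. Such a system preserves the nonnegative orthant. Hence $\Lambda(X_s^y)\ge\Lambda(X_s^x)$, and $P_s\Lambda(y)\ge P_s\Lambda(x)$.

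Taking $y-x$ to be a positive multiple of $\alpha_i$ gives $\partial_{\alpha_i}P_s\Lambda\ge0$ almost everywhere. By assumption, $\partial_{\omega_i}f\ge0$ almost everywhere. So \eqref{eq:derivative} shows that $\int fP_s\Lambda\,d\nu_\delta$ is nonincreasing in $s$. Comparing $s\to0$ with $s\to\infty$ gives
\[
\int f\Lambda\,d\nu_\delta\ge\int f\,d\nu_\delta\int\Lambda\,d\nu_\delta ,
\]
as required. \qed

\end{document}
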